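# Instance-Optimal Differentially Private Composite Empirical Risk Minimization by Learning the Noise Covariance

Claude

*Autonomous unpublished manuscript*

## Abstract

A differentially private optimizer must split its privacy budget among the directions of the parameter space, which amounts to choosing a covariance for its noise. The best choice depends on the shape of the objective near its minimum, and this shape is itself private. We show that a near-optimal choice can be learned at polylogarithmic cost. We consider convex losses that are Lipschitz in a norm with a strongly convex mirror map, together with an arbitrary convex regularizer. This covers coordinate-wise Lipschitz losses and all $\ell_r$ and Schatten-$r$ norms with $1\le r\le2$. A single $(\epsilon,\delta)$-differentially private algorithm competes, on every dataset, with the best Gaussian covariance for that dataset, diagonal or not. We also prove a matching lower bound around every dataset, so the algorithm is instance-optimal up to a polylogarithmic factor in $\epsilon$. No smoothness, curvature or sparsity is assumed.

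## 1 Introduction

We study composite empirical risk minimization (ERM) under differential privacy (DP):
$$
\min_{w\in\mathbb R^p}\Big\{F(w)=\frac1n\sum_{i=1}^n\ell(w;d_i)+\psi(w)\Big\}.\tag{1}
$$
Here $D=(d_1,\dots,d_n)$ is a private dataset, $\ell(\cdot;d)$ is a convex loss, and $\psi$ is a public convex regularizer. For losses that are Lipschitz in the Euclidean norm, isotropic noise gives the optimal worst-case error (Bassily et al., 2014).

In other norms, the shape of the noise matters. Mangold et al. (2022) assume that the $j$-th partial derivative of the loss is bounded by $L_j$, and show that private coordinate descent (DP-CD) benefits from imbalance between coordinates. Their algorithm gives each coordinate the same share of the budget. They suggest that a dynamic allocation, perhaps guided by an active set, could do better.

A good allocation favors the directions in which $F$ is flat. These depend on the curvature, the active set and the kinks of $F$, and hence on the data. Finding them appears to require a solution of (1), which in turn requires a good allocation. Moreover, an allocation is a $p\times p$ matrix, while the interesting sample sizes are as small as $\sqrt p/\epsilon$.

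We show that these obstacles cost only polylogarithmic factors. Our benchmark $\Gamma_F(\sigma)$ is the expected drop in the optimal value of $F$ under a Gaussian linear perturbation, minimized over all covariances that hide one gradient at noise level $\sigma$. Our contributions are the following.

1. We give a private algorithm with excess risk $\Gamma_F(\mathrm{polylog}/(n\epsilon))$ on every dataset.
2. We prove that every private algorithm has excess risk $\Gamma_F(1/(n\epsilon\,\mathrm{polylog}))$ near every dataset, even if it is tailored to that dataset.
3. We derive rates that adapt to unknown Hessians and active sets, and that improve on the bounds for DP-CD by up to a factor $p$.

These results concern the privacy-utility trade-off only. The algorithm solves convex programs exactly, and we do not analyze its running time. The exponent of the polylogarithm is large.

Section 2 sets up the problem. Section 3 presents the algorithm and its guarantees, and Section 4 the lower bound. Sections 5 and 6 discuss related work and open questions. Complete proofs are in the appendices.

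## 2 Preliminaries

**Norms.** We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|_{\rm op}$, $\|\cdot\|_F$, $\|\cdot\|_{\rm tr}$ for the operator, Frobenius and trace norms. The problem comes with a norm $\|\cdot\|$ on $\mathbb R^p$, whose dual is $\|\cdot\|_*$. We call it *$\kappa$-convex* if some function $\varphi$ is 1-strongly convex with respect to $\|\cdot\|$ and satisfies $0\le\varphi\le\kappa\|\cdot\|^2$. This is the usual hypothesis of mirror descent. Weighted $\ell_r$ norms and Schatten-$r$ norms with $1\le r\le2$ have $\kappa=O(\log 2p)$ (Ball et al., 1994).

**Regularity assumptions.** Throughout, $\|\cdot\|$ is $\kappa$-convex, and each $\ell(\cdot;d)$ is convex and 1-Lipschitz for $\|\cdot\|$ on $\mathbb R^p$. The component-Lipschitz losses of Mangold et al. are the case $\|w\|=\sum_jL_j|w_j|$. The regularizer is proper, closed and convex, and need not be separable. Its domain has $\|\cdot\|$-diameter at most $R$, which will enter only through logarithms.

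**Differential privacy.** An algorithm $\mathcal A$ is $(\epsilon,\delta)$-DP if $\Pr[\mathcal A(D)\in E]\le e^\epsilon\Pr[\mathcal A(D')\in E]+\delta$ for all events $E$ and all datasets $D,D'$ that differ in one record. We assume $1/n\le\epsilon\le1$ and $0<\delta<1$, and set $\sigma=1/(n\epsilon)$.

**Allocations.** An *allocation* is an element of the convex set
$$
\mathcal Q=\{Q\succeq0:\ g^\top Qg\le\|g\|_*^2\ \ \forall g\}=\{Q\succeq0:\ \|Q^{1/2}x\|\le|x|\ \ \forall x\}.
$$
Gaussian noise of covariance $\widetilde O(\sigma^2)Q^{-1}$ privatizes one gradient of the empirical loss. For component-Lipschitz losses, giving a fraction $q_j$ of the budget to coordinate $j$ corresponds to $Q=\operatorname{diag}(q_j/L_j^2)$. By John's theorem, we can fix $Q_0\in\mathcal Q$ with $|Q_0^{-1/2}w|\le\sqrt p\,\|w\|$ for all $w$.

**The benchmark.** For a convex function $h$, let $\bar h=h-\min h$ and define
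$$
\mathcal W_h(\Sigma)=\mathbb E_{Y\sim\mathcal N(0,\Sigma)}\sup_x\big[\langle Y,x\rangle-\bar h(x)\big],\qquad
\Gamma_F(s)=\inf_{Q\in\mathcal Q,\ Q\succ0}\mathcal W_F(s^2Q^{-1}).
$$
By convexity, $\mathcal W_h$ is nonnegative and nondecreasing in $\Sigma$, and $\mathcal W_h(a^2\Sigma)\le a\,\mathcal W_h(\Sigma)$ for $0\le a\le1$. For any $X$ jointly distributed with $Y\sim\mathcal N(0,\Sigma)$,
$$
\mathbb E\langle Y,X\rangle\le\mathcal W_h(\Sigma)+\mathbb E\bar h(X).\tag2
$$

## 3 Differentially Private ERM with a Learned Allocation

Fix an integer $\Lambda\ge C_0(\kappa+\log(2p/\delta))$, where $C_0$ is a large absolute constant. Set
$$
K=10\Lambda,\quad\theta=\Lambda^{-2},\quad\tau=\theta^5,\quad\gamma=\theta^{30},\quad\nu=\gamma^{10},\quad\Theta=\Lambda/\gamma,\quad\bar\sigma=\gamma^{-11}\sigma .
$$

### 3.1 The Algorithm

The algorithm, which we call DP-LA, works in stages. Stage $t$ receives an allocation that achieves error $\beta_t=2^{-t}\bar\sigma pR$. It uses this allocation to explore the sublevel set of $F$ at that level, and returns one that achieves $\beta_t/2$. There are four ingredients.

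**Localization.** Given a convex $h$, a point $v_0$ and $s>0$, the procedure $\mathrm{Loc}(h,v_0,s)$ of Feldman et al. (2020) sets $s_k=2^{-k}s$ and iterates
$$
y_k=v_k+\nu s_k\zeta_k,\qquad v_{k+1}=\operatorname{prox}_{s_{k+1}h}(y_k),
$$
with independent standard Gaussians $\zeta_k$. It outputs $y_K$. A *cold start* means $v_0=\operatorname{prox}_{sh}(y)$ for a data-independent $y\in\operatorname{dom}h$.

**Rescaling.** Given $t\le\Lambda$ and $Q\in\mathcal Q$ with $Q\succeq2^{-t}Q_0$, let
$$
G(x)=\beta_t^{-1}\bar F\big(\beta_tQ^{1/2}x/\bar\sigma\big).
$$
In these coordinates we write $\|x\|$ for $\|Q^{1/2}x\|$, $\varphi(x)$ for $\varphi(Q^{1/2}x)$, and $\mathcal Q$ for $Q^{-1/2}\mathcal QQ^{-1/2}$. Thus $\|x\|\le|x|$ and $I\in\mathcal Q$. The domain of $G$ has Euclidean diameter at most $2^{3t/2}\le4^\Lambda$.

**Probes.** Let $\xi=(\xi_1,\xi_2)$ be a standard Gaussian in $\mathbb R^p\times\mathbb R^p$. A *probe* is a square-integrable function $x=(x_1,x_2)$ of $\xi$ with values in the same space. It describes a random chord with endpoints $x_2\pm x_1$. Put
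$$
\mathbf G(x)=\tfrac12G(x_2+x_1)+\tfrac12G(x_2-x_1),\qquad \operatorname{sp}(x_1)=\operatorname{tr}\big(\operatorname{Cov}(x_1)^{1/2}\big),
$$
and $\operatorname{Var}(x)=\mathbb E|x-\mathbb Ex|^2$. For a scale $\eta\in[2^{-\Lambda},1]$ and a matrix $0\prec N\preceq I$, define
$$
\mathcal J_{\eta,N}(x)=\mathbb E\big[\langle N^{1/2}\xi_1,x_1\rangle+\tau\langle\xi_2,x_2\rangle-\theta\mathbf G(x)\big]-\frac{\operatorname{Var}(x)}{2\eta}-\frac{\operatorname{sp}(x_1)^2}2 .
$$
This functional is concave, since $\operatorname{sp}(x_1)$ is the trace norm of the operator $a\mapsto\langle a,x_1-\mathbb Ex_1\rangle$. By weak compactness it attains its maximum $m(\eta,N)$, and also its maximum under any feasible constraint $\mathbb Ex=v$.

**The mirror map.** Let
$$
\Phi(x)=\min_y\big\{\Theta\varphi(y)+\tfrac12|x-y|^2\big\}.
$$
Let $J(x)=I-\nabla^2\Phi(x)$ be the Jacobian of $\operatorname{prox}_{\Theta\varphi}$, with $J(x)=0$ on the null set where it does not exist.

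> **Algorithm 1 (DP-LA).**
>
> 1. Repeat the following $\Lambda$ times independently, starting from $Q_0$. For $t=0,\dots,\Lambda-1$:
>    - Rescale with $(Q_t,t)$ and set $N=I$.
>    - For $\eta=2^{-\Lambda},2^{1-\Lambda},\dots,1/2$:
>      - *Locate.* Run $\mathrm{Loc}$ on $h(v)=-\max\{\mathcal J_{\eta,N}(x):\mathbb Ex=v\}$, with $s=2^K\eta$ and a cold start. Let $\hat v=v_K$, let $\hat x$ be the maximizing probe with mean $\hat v$, and let $\hat A=\mathbb E_\xi[\hat x\,\xi_1^\top]$.
>      - *Sample.* Draw $\zeta\sim\mathcal N(0,I_p)$. Let $y=\mathrm{Loc}(\gamma^9\mathbf G,\hat v+\gamma^2\hat A\zeta,\eta)$ and $y'=\mathrm{Loc}(\gamma^9\mathbf G,\hat v,\eta)$. Let $\hat z$ be the first block of $(y-y')/\gamma^2$.
>      - *Update.* Replace $N$ by $(N^{-1}+J(\hat z)/\gamma)^{-1}$.
>    - Set $Q_{t+1}=\frac12Q_t^{1/2}N^{-1}Q_t^{1/2}$.
> 2. Let $\bar Q$ be the average of all $\Lambda(\Lambda+1)$ matrices $Q_t$. Let $y$ be the output of $\mathrm{Loc}$ on $x\mapsto F(\bar Q^{1/2}x/\bar\sigma)$, with $s=2^\Lambda\bar\sigma R$ and a cold start.
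> 3. Return $w_{\rm priv}\in\arg\min_w\{\psi(w)+\|w-\bar Q^{1/2}y/\bar\sigma\|\}$.

### 3.2 Privacy Guarantees

**Theorem 3.1.** *Algorithm 1 is $(\epsilon,\delta)$-DP, even if $\bar Q$ is released.*

*Sketch of Proof* (complete proof in Appendix B). Strong convexity of $\varphi$ gives $\Theta J(x)\in\mathcal Q$ for all $x$, so every $Q_t$ is an allocation, whatever the data. Each $y_k$ is then a Gaussian mechanism with small sensitivity, and there are at most $\Lambda^5$ of them. ∎

### 3.3 Utility Guarantees

**Theorem 3.2.** *There is an absolute constant $c$ such that, on every dataset,*
$$
\mathbb E\big[F(w_{\rm priv})-\min F\big]\le\Gamma_F\Big(\frac{\Lambda^c}{n\epsilon}\Big)+2^{-\Lambda/2}R .
$$

The last term falls below any target $\alpha$ once $\Lambda\ge2\log_2(R/\alpha)$. Our proofs allow $c=1000$, here and in Theorem 4.1.

*Sketch of Proof* (complete proof in Appendix C). The value $m(\eta,N)$ measures the harm done by noise of covariance $N$ at scales up to $\eta$. It is negligible at the smallest scale. If it is still small at $\eta=1$, Pisier's inequality shows that $Q_{t+1}$ halves the error.

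Let $A=\mathbb E[x_1\xi_1^\top]$ be the linear part of the optimal probe. Lemma C.2 shows that doubling $\eta$ increases $m$ by a small *additive* amount, provided that the new $N$ makes $\operatorname{tr}(A^\top NA)$ small. The penalty $\operatorname{sp}$ is what makes the linear part sufficient. Additivity is what keeps the total overhead polylogarithmic.

We do not release $A$, but only one approximate sample $\hat z\approx A\zeta$. If a much better allocation exists, this sample is close to a vector of small norm $\|\cdot\|$. Gaussian integration by parts then shows that $\nabla^2\Phi(\hat z)$ is small against the *whole* covariance $AA^\top$. A single sample therefore yields a high-rank update of the allocation. ∎

### 3.4 Comparison with DP-CD

In this section, $\widetilde O$ hides powers of $\Lambda$, and we omit the additive term.

**Unknown curvature.** Suppose that $\bar F(w)\ge\frac12(w-w^*)^\top H(w-w^*)$ for some $H\succ0$ that the algorithm does not know. Then $\mathcal W_F(\Sigma)\le\frac12\operatorname{tr}(H^{-1}\Sigma)$. For component-Lipschitz losses, the choice $q_j\propto L_j\sqrt{(H^{-1})_{jj}}$ shows that DP-LA has excess risk
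$$
\widetilde O\Big(\sigma^2\Big(\sum_jL_j\sqrt{(H^{-1})_{jj}}\Big)^2\Big).
$$
Similarly, let $M=\operatorname{diag}(M_j)$ and $\|w\|_M^2=w^\top Mw$. If the domain has $\|\cdot\|_M$-diameter $R_M$, then $\mathcal W_F(\Sigma)\le R_M\sqrt{\operatorname{tr}(M^{-1}\Sigma)}$. This gives the following bounds, up to $\widetilde O$.

| | Convex | $\mu_M$-strongly convex for $\Vert\cdot\Vert_M$ |
|---|---|---|
| DP-CD | $\sigma R_M\big(p\sum_jL_j^2/M_j\big)^{1/2}$ | $\sigma^2\mu_M^{-1}\,p\sum_jL_j^2/M_j$ |
| DP-LA | $\sigma R_M\sum_jL_j/\sqrt{M_j}$ | $\sigma^2\mu_M^{-1}\big(\sum_jL_j/\sqrt{M_j}\big)^2$ |

By Cauchy–Schwarz, the second row is never larger than the first. It is smaller by factors of order $\sqrt p$ and $p$ when one coordinate dominates. DP-CD needs $M$-smoothness and takes $M$ as input, whereas the second row holds for all $M$ simultaneously.

**Unknown active set.** Suppose that, for an unknown nonempty set $E$ of coordinates,
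$$
\bar F(w)\ge\frac\mu2\sum_{j\in E}(w_j-w_j^*)^2+\chi\sum_{j\notin E}L_j|w_j-w_j^*|,\qquad\chi\ge\Lambda^{c+1}\sigma\sqrt{2p}.
$$
Spread half of the budget uniformly, and the other half over $E$ in proportion to $L_j$. The coordinates outside $E$ contribute only a negligible Gaussian tail to $\mathcal W_F$. The excess risk is thus $\widetilde O(\sigma^2(\sum_{j\in E}L_j)^2/\mu)$.

**Unknown basis.** Let $w$ be an $a\times a$ matrix, and let the gradients have operator norm at most 1. Suppose that $\bar F(w)\ge\frac12\operatorname{tr}((w-w^*)^\top H(w-w^*))$. The map $g\mapsto H^{-1/2}g/\operatorname{tr}H^{-1/2}$ is an allocation, so the excess risk is $\widetilde O(\sigma^2a(\operatorname{tr}H^{-1/2})^2)$.

Here diagonal allocations do not suffice. Testing on a random orthogonal gradient shows that every allocation has trace at most $a$. If $H^{-1}$ has constant diagonal, the same computation with any diagonal allocation therefore gives at least $\frac12\sigma^2a^2\operatorname{tr}H^{-1}$. This is worse by a factor of order $a=\sqrt p$ when $H^{-1}$ is nearly of rank one.

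## 4 Lower Bounds

A constant output is private and can be exact on a given dataset, so a lower bound must involve a neighborhood. Fix any $D$, with objective $F$. An *extension* of $D$ appends $\lceil\sqrt p/\epsilon\rceil$ records with losses $a_i\|w-b_i\|$, where $a_i\in[0,1]$. Its objective is
$$
F'(w)=F(w)+\frac1n\sum_ia_i\|w-b_i\|.
$$
Let $\mathcal U(D)$ be the set of extensions with $\min F'\le\min F+\Gamma_F(\sigma)$. These are essentially no harder than $D$, because $F'\ge F$ gives $\Gamma_{F'}(s)\le\Gamma_F(s)+\Gamma_F(\sigma)$ for all $s$. Define the local minimax risk
$$
\mathcal R_D(\epsilon,\delta)=\inf_{\mathcal A}\sup_{D'\in\mathcal U(D)}\mathbb E\big[F'(\mathcal A(D'))-\min F'\big].
$$
The infimum is over all $(\epsilon,\delta)$-DP algorithms on extensions of $D$. They may depend arbitrarily on $D$.

**Theorem 4.1.** *If $\delta\le\epsilon/(2\sqrt p)$, then for every dataset $D$,*
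$$
\mathcal R_D(\epsilon,\delta)\ge\Gamma_F\Big(\frac{\Lambda^{-c}}{n\epsilon}\Big)-2^{-\Lambda/2}R .
$$

The proof, in Appendix D, reuses the analysis of the algorithm. When an allocation cannot be improved, some optimal probe has a linear part that is large for $\Phi$. We turn this probe into a fingerprinting distribution.

Combining Theorems 3.2 and 4.1 gives our main conclusion.

**Corollary 4.2 (Instance optimality).** *Let $\epsilon'=\Lambda^{-2c}\epsilon$. If $n\epsilon'\ge1$ and $\delta\le\epsilon'/(2\sqrt p)$, then on every dataset $D$, the expected excess risk of DP-LA is at most $\mathcal R_D(\epsilon',\delta)+2^{1-\Lambda/2}R$.*

## 5 Related Work

**Private coordinate descent.** After Mangold et al. (2022), Mangold et al. (2023) studied greedy coordinate selection for smooth objectives, and Maranjyan et al. (2024) studied importance sampling based on known smoothness constants. Asi et al. (2021a) fit diagonal noise to coordinate-wise gradient bounds, and obtain nearly minimax rates on balls and boxes. Their noise adapts to the scale of the gradients. We take that scale as given and adapt to the objective.

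**Geometry of DP-ERM.** Talwar et al. (2014) bound the excess risk by the Gaussian width of a public constraint set. Worst-case rates in non-Euclidean norms were obtained by Asi et al. (2021b), Bassily et al. (2021) and Gopi et al. (2023). Optimizing a Gaussian covariance for a known geometry goes back to Nikolov et al. (2013). Dadush et al. (2018) use Pisier's inequality for a related problem in discrepancy theory. The functional $\mathcal W_F$ is modeled on objective perturbation (Chaudhuri et al., 2011) and on the localized widths of Chatterjee (2014).

**Adaptivity.** Asi and Duchi (2020) develop local minimax risk for DP. Asi et al. (2021c) use localization to adapt to an unknown Euclidean growth exponent. Improving a private preconditioner by a constant factor per stage follows Kamath et al. (2019). In mean estimation, an unknown data covariance rules out dimension-free rates (Gaucher et al., 2026; see also Dagan et al., 2024). In our problem, the unknown object is the shape of the objective.

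**Fingerprinting.** Our lower bound uses the correlation argument of Bun et al. (2014) and Dwork et al. (2015).

## 6 Conclusion and Discussion

In the norms where mirror descent is effective, $\Gamma_F$ describes the cost of privacy around every dataset. One algorithm attains it, up to polylogarithmic factors in $\epsilon$, without knowing anything about the shape of the objective.

Three questions remain. The first is to obtain a practical algorithm with a small exponent. The second is whether the dependence on $\kappa$ can be removed, which matters for norms such as $\ell_\infty$. The third is to find the local risk when the appended losses must be smooth. Our lower bound uses nonsmooth losses, so it does not settle the question of optimality under smoothness raised by Mangold et al. (2022).

## A Auxiliary Lemmas

Below, $C$ denotes absolute constants that do not depend on $C_0$. We choose $C_0$ last. In particular $\kappa\le\Lambda$, and each fixed power of $\Lambda p$ that occurs is at most $2^{\Lambda/10}$.

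We use Gaussian concentration, integration by parts, the Poincaré inequality and Hermite expansions, as well as the following result.

**Lemma A.1** (Pisier, 1989, Theorem 2.5). *Let $X$ be a random vector in a normed space $E$ of dimension at most $p$, jointly distributed with a standard Gaussian vector $\xi$. Let $T=\mathbb E[X\xi^\top]$. Then $\mathbb E\|T\xi\|_E^2\le C\log^2(2p)\,\mathbb E\|X\|_E^2$.*

**Lemma A.2.** *Let $h$ be closed and convex with bounded domain, and let $v_0$ be independent of the noise in $\mathrm{Loc}(h,v_0,s)$. With $a=\mathbb E\bar h(v_0)+\mathcal W_h((4K\nu)^2I)$,*
$$
\mathbb E\bar h(v_K)\le2a,\qquad\mathbb E|v_K-v_0|^2\le12sa .
$$
*A cold start satisfies $\bar h(v_0)\le\operatorname{diam}(\operatorname{dom}h)^2/(2s)$.*

*Proof.* The vector $(v_{k-1}-v_k)/s_k+2\nu\zeta_{k-1}$ is a subgradient of $h$ at $v_k$. Hence
$$
\bar h(v_k)+|v_k-v_{k-1}|^2/s_k\le\bar h(v_{k-1})+2\nu\langle\zeta_{k-1},v_k-v_{k-1}\rangle .
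$$
Let $a_k=\mathbb E\bar h(v_k)+\mathcal W_h((4K\nu)^2I)$. By independence and (2), the last term has expectation at most $a_k/(2K)$. Therefore
$$
\big(1-\tfrac1{2K}\big)a_k+\mathbb E|v_k-v_{k-1}|^2/s_k\le a_{k-1}.
$$
This gives $a_k\le2a$ and $\mathbb E|v_k-v_{k-1}|^2\le2as_k$ for $k\le K$. Summing the $L^2$ norms of the increments proves the second bound. The claim on cold starts follows by comparing $v_0$ with a minimizer of $h$. ∎

**Lemma A.3.** *For all $x$ and $y$,*
$$
0\preceq J(x)\preceq I,\qquad\Theta J(x)\in\mathcal Q,\qquad|\nabla\Phi(x)|^2\le2\Phi(x),
$$
$$
\Phi(x+y)\le\Theta\kappa\|x\|^2+\tfrac12|y|^2.\tag3
$$

*Proof.* The proximal map is nonexpansive and is the gradient of a convex function, which gives the first claim. Differentiating the strong monotonicity inequality for $\partial\varphi$ gives $\langle g-Jg,Jg\rangle\ge\Theta\|Jg\|^2$. Thus
$$
\Theta\|Jg\|^2\le g^\top Jg\le\|g\|_*\|Jg\|,
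$$
and so $\Theta g^\top Jg\le\|g\|_*^2$. The other claims follow from $\nabla\Phi(x)=x-\operatorname{prox}_{\Theta\varphi}(x)$ and $0\le\varphi\le\kappa\|\cdot\|^2$. ∎

## B Proof of Theorem 3.1

At the end of a stage, $N^{-1}$ is the sum of $I$ and the average of $\Lambda$ matrices $\Theta J(\hat z)$. By Lemma A.3, $N^{-1}/2$ lies in the rescaled $\mathcal Q$. Hence $Q_{t+1}\in\mathcal Q$ and $Q_{t+1}\succeq Q_t/2$ on every dataset.

Regard all points $y_k$ of all runs of $\mathrm{Loc}$ as released. The matrices $N,Q_t,\bar Q$ and the output are functions of these points. Fix the past releases and two neighboring datasets.

Put $\lambda=2/(n\bar\sigma)=2\epsilon\gamma^{11}$. The two versions of $G$ differ by a function that is $\lambda$-Lipschitz for $|\cdot|$. The same holds for $\mathbf G$ and for the objective in step 2. (The constant $\min F$ in $G$ affects no iterate.) Such a perturbation moves the minimizer of a $1/s$-strongly convex function on a Hilbert space by at most $\lambda s$.

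In the Locate step, $\operatorname{prox}_{s_kh}(y)$ is the mean of the maximizer of
$$
\mathcal J_{\eta,N}(x)-|\mathbb Ex-y|^2/(2s_k).
$$
Since $s_k\ge\eta$, this functional is $1/s_k$-strongly concave in $L^2$. Thus every proximal point $v_k$ in the algorithm has sensitivity at most $\lambda s_k$, and $\hat x$ has sensitivity at most $\lambda\eta$ in $L^2$.

By Bessel's inequality, $\hat v$ and $\hat A$ have sensitivity at most $\lambda\eta$, the latter in Frobenius norm. By Gaussian concentration, $\hat v+\gamma^2\hat A\zeta$ then changes by at most $\Lambda\lambda\eta$, except with probability $e^{-(\Lambda-2)^2/2}$ over $\zeta$. The vector $\zeta$ is used in only one release.

The Gaussian mechanism (Dwork and Roth, 2014, Theorem A.1) now shows that each release is $(\Lambda^2\lambda/\nu,e^{-\Lambda})$-DP. There are at most $\Lambda^5$ releases. Basic composition gives the parameters $2\Lambda^7\gamma\epsilon\le\epsilon$ and $\Lambda^5e^{-\Lambda}\le\delta$. ∎

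## C Proof of Utility (Theorem 3.2)

Sections C.1 to C.3 hold for any value of $\bar\sigma>0$, which we use in Appendix D.

Call $Q$ *$t$-good* if
$$
Q\in\mathcal Q,\qquad Q\succeq2^{-t}Q_0,\qquad\mathcal W_F(\bar\sigma^2Q^{-1})\le\beta_t.
$$
The matrix $Q_0$ is 0-good, since $\mathcal W_F(\bar\sigma^2Q_0^{-1})\le\bar\sigma\sqrt pR\,\mathbb E|\xi_1|\le\beta_0$.

Fix a $t$-good $Q$, rescale with it, and let $x^*$ minimize $G$. A change of variables gives
$$
\mathcal W_G(\Sigma)=\beta_t^{-1}\mathcal W_F(\bar\sigma^2Q^{-1/2}\Sigma Q^{-1/2}),\tag4
$$
so $\mathcal W_G(I)\le1$. Expressing $x_1$ and $x_2$ through the endpoints $x_2\pm x_1$ gives $\mathcal W_{\mathbf G}(I/2)=\mathcal W_G(I)\le1$. It also gives, for $Y\sim\mathcal N(0,\Sigma)$,
$$
\mathbb E\langle Y,x_i\rangle\le\mathcal W_G(\Sigma)+\mathbb E\mathbf G(x),\qquad i=1,2.\tag5
$$

### C.1 Optimal Probes

Cauchy–Schwarz in an eigenbasis of $\operatorname{Cov}(x_1)$ gives $\mathbb E\langle N^{1/2}\xi_1,x_1\rangle\le\operatorname{sp}(x_1)$. Together with (5), this shows that every probe satisfies
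$$
\mathcal J_{\eta,N}(x)\le1-\frac\theta2\mathbb E\mathbf G(x)-\frac{\operatorname{Var}(x)}{2\eta}.\tag6
$$
The constant probe $(0,x^*)$ gives $m(\eta,N)\ge0$. Keeping only the variance penalty gives $m(\eta,N)\le\eta p$.

Let $x$ be an optimal probe. By (6), $\mathbb E\mathbf G(x)\le2/\theta$. Since $\mathcal J_{\eta,N}+\operatorname{Var}/(2\eta)$ is concave, every probe $x'$ satisfies
$$
\mathcal J_{\eta,N}(x')\le m(\eta,N)-\frac{\operatorname{Var}(x'-x)}{2\eta}.\tag7
$$
In particular, $A=\mathbb E[x_1\xi_1^\top]$ depends only on $(\eta,N)$. We call $(\eta,N)$ *light* if $\mathbb E\Phi(A\xi_1)\le\gamma^2\eta$.

**Lemma C.1.** *An optimal probe is an $\eta$-Lipschitz function of $Y=(N^{1/2}\xi_1,\tau\xi_2)$. Its Jacobian $V$ with respect to $Y$ is symmetric and satisfies $0\preceq V\preceq\operatorname{diag}(B,\eta I)$, for a deterministic matrix $B\preceq\eta I$ with $\operatorname{tr}B\le1$. Moreover,*
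$$
A=(\mathbb EV_{11})N^{1/2},\qquad\|A\|_{\rm op}\le\eta,\qquad\|A\|_F^2\le\eta,\qquad\mathbb E\operatorname{tr}V_{22}\le3\theta^{-6}.
$$

*Proof.* Let $\bar x=\mathbb Ex$ and $B_0=\operatorname{Cov}(x_1)^{1/2}/\operatorname{sp}(x_1)$, with $B_0=I/p$ if $x_1$ is constant. Define
$$
\Omega(v)=\theta\mathbf G(v)+\frac{|v-\bar x|^2}{2\eta}+\frac12\langle v_1-\bar x_1,B_0^{-1}(v_1-\bar x_1)\rangle,
$$
where the last term is infinite if $v_1-\bar x_1$ is outside the range of $B_0$.

As $\operatorname{tr}B_0=1$, Cauchy–Schwarz gives $(\operatorname{tr}\Sigma^{1/2})^2\le\operatorname{tr}(B_0^{-1}\Sigma)$ for all $\Sigma\succeq0$. Therefore $\mathcal J_{\eta,N}(x')\ge\mathbb E[\langle Y,x'\rangle-\Omega(x')]$ for all $x'$, with equality at $x$. So $x$ also maximizes the right side, and $x=\nabla\Omega^*(Y)$ almost surely.

The quadratic part of $\Omega$ gives the bound on $V=\nabla^2\Omega^*(Y)$, with $B=\eta B_0(\eta I+B_0)^{-1}$. Integration by parts gives the formula for $A$, and hence its norm bounds. Finally, by (5), $\tau\,\mathbb E\operatorname{tr}V_{22}=\mathbb E\langle\xi_2,x_2\rangle\le3/\theta$. ∎

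**Lemma C.2 (Doubling the scale).** *If $\eta\le1/2$ and $0\prec N'\preceq N$, then*
$$
m(2\eta,N')\le m(\eta,N)+2\theta^4+\theta^{-3}\omega^{1/4},\qquad\text{where }\omega=\operatorname{tr}(A^\top N'A)/\eta.
$$

*Proof.* Write $Y=Y'+Y''$, where the summands are independent Gaussians and $Y'$ has covariance $\operatorname{diag}(N',\tau^2I)$. Let $x'$ be the optimal probe for $(2\eta,N')$, viewed as a function of $Y'$. Let $\tilde x=\mathbb E[x\mid Y']$.

Taking the conditional expectation given $Y$ does not decrease $\mathcal J_{\eta,N}$. So $x$ remains optimal on this larger probability space, and (7) applies to $x'$. Since $\mathbb E\langle Y'',x'\rangle=0$ and $\operatorname{Var}(x'-x)\ge\operatorname{Var}(x'-\tilde x)$,
$$
\begin{aligned}
m(2\eta,N')&=\mathcal J_{\eta,N}(x')+\frac{\operatorname{Var}(x')}{4\eta}\\
&\le m(\eta,N)+\frac{\operatorname{Var}(x')}{4\eta}-\frac{\operatorname{Var}(x'-\tilde x)}{2\eta}
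\le m(\eta,N)+\frac{\operatorname{Var}(\tilde x)}{2\eta}.
\end{aligned}
$$
Let $P=\operatorname{diag}(N',0)$. The Poincaré and Jensen inequalities give
$$
\operatorname{Var}(\tilde x)\le\mathbb E\operatorname{tr}(VPV)+\tau^2\,\mathbb E\operatorname{tr}(V^2)_{22}.
$$
Since $V^2\preceq\eta V$, the second term is at most $3\eta\theta^4$.

For the first term, let $V'=N'^{1/2}V_{11}N'^{1/2}$. Then
$$
\operatorname{tr}(VPV)\le\|V\|_F\|V^{1/2}PV^{1/2}\|_F=\|V\|_F\|V'\|_F,\qquad\mathbb E\|V\|_F^2\le\eta\,\mathbb E\operatorname{tr}V\le4\eta\theta^{-6}.
$$
Now use that $V'$ is dominated by the deterministic matrix $N'^{1/2}BN'^{1/2}$, whose Frobenius norm is at most $\sqrt\eta$:
$$
\mathbb E\|V'\|_F^2\le\operatorname{tr}\big((\mathbb EV')N'^{1/2}BN'^{1/2}\big)\le\sqrt\eta\,\|\mathbb EV'\|_F.
$$
As $N'\preceq N$, we have $\|\mathbb EV'\|_F^2\le\operatorname{tr}(N'AA^\top)=\eta\omega$. By Cauchy–Schwarz, $\mathbb E\operatorname{tr}(VPV)\le2\eta\theta^{-3}\omega^{1/4}$, which proves the lemma. ∎

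### C.2 Updating the Allocation from One Sample

**Lemma C.3.** *If $\Gamma_F(\gamma^{-5}\bar\sigma)<\beta_t$, then every pair $(\eta,N)$ is light.*

*Proof.* By (4), some $Q_*$ in the rescaled $\mathcal Q$ satisfies $\mathcal W_G(\gamma^{-10}Q_*^{-1})\le1$. Maximizing over orthogonal matrices $O$ and using (5),
$$
\|Q_*^{-1/2}A\|_{\rm tr}=\max_O\mathbb E\langle Q_*^{-1/2}O\xi_1,x_1\rangle\le3\gamma^5/\theta .
$$
Let $\Pi$ be the spectral projection of $Q_*$ on eigenvalues at least $\gamma^{-4}$. Then $\|\Pi y\|\le|Q_*^{-1/2}\Pi y|\le\gamma^2|y|$ for all $y$, and
$$
\|(I-\Pi)A\|_F^2\le\eta\|(I-\Pi)A\|_{\rm tr}\le3\eta\gamma^3/\theta.
$$
By (3), $\mathbb E\Phi(A\xi_1)\le(\Theta\kappa\gamma^4+2\gamma^3/\theta)\eta\le\gamma^2\eta$. ∎

**Lemma C.4.** *If $(\eta,N)$ is light, the matrix $N'$ produced by the Update step satisfies $\mathbb E\operatorname{tr}(A^\top N'A)\le C\gamma\eta$.*

*Proof.* Expectations and $L^2$ norms below include the randomness of the algorithm.

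*Locate.* By (6) and Jensen's inequality, $\bar h\ge\frac\theta2\mathbf G-1$. Hence $\mathcal W_h(\theta^2I/8)\le2$, and so $\mathcal W_h((4K\nu)^2I)\le\gamma^2$. The cold start has $\bar h(v_0)\le2^{-5\Lambda}\le\gamma^2$. Lemma A.2 gives $\mathbb E[m(\eta,N)-\mathcal J_{\eta,N}(\hat x)]\le4\gamma^2$.

Let $\hat A_1$ be the top block of $\hat A$. By (6), (7) and Bessel's inequality,
$$
\mathbb E\mathbf G(\hat x)\le3/\theta,\qquad\mathbb E\|\hat A\|_F^2\le\mathbb E\operatorname{Var}_\xi(\hat x)\le3\eta,\qquad\mathbb E\|\hat A_1-A\|_F^2\le8\gamma^2\eta.\tag8
$$

*Sample.* Let $z=\hat v+\gamma^2\hat A\zeta$. We compare it with
$$
z'=\mathbb E_\xi\,\hat x\big(\gamma^2\zeta+\sqrt{1-\gamma^4}\,\xi_1,\ \xi_2\big).
$$
This averaging multiplies the Hermite component of degree $j$ by $\gamma^{2j}$. The components of degree 0 and 1 add up to $z$, so $\mathbb E|z-z'|^2\le3\gamma^8\eta$. By Jensen's inequality, both $\mathbb E\mathbf G(z')$ and $\mathbb E\mathbf G(\hat v)$ are at most $3/\theta$.

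For fixed noise, let $\Psi$ be the map from starting point to output in the run that produces $y$. It is 1-Lipschitz. Apply Lemma A.2 to $\gamma^9\mathbf G$, starting from $z'$ or from $\hat v$. In both cases $a\le\gamma^8$, and the last noise term has $L^2$ norm at most $2^{-K}\eta\sqrt{2p}$. So $\Psi(z')-z'$ and $y'-\hat v$ have $L^2$ norm at most $4\gamma^4\sqrt\eta$. Since $y=\Psi(z)$,
$$
\|y-z\|_{L^2}+\|y'-\hat v\|_{L^2}\le C\gamma^4\sqrt\eta.\tag9
$$

We also need to control derivatives. Let $U$ be the Jacobian of $y/\gamma^2$ with respect to $\zeta$. Because $\Psi$ is 1-Lipschitz, $\|U\|_F\le\|\hat A\|_F$. Integration by parts gives
$$
\mathbb E\|U-\hat A\|_F^2\le2\,\mathbb E\operatorname{tr}\big(\hat A^\top(\hat A-U)\big)=2\gamma^{-2}\,\mathbb E\langle z-y,\hat A\zeta\rangle\le C\gamma^2\eta .
$$
The top block $U_1$ is the Jacobian of $\hat z$. Together with (8) and (9), we obtain
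$$
\mathbb E|\hat z-A\zeta|^2+\mathbb E\|U_1-A\|_F^2\le C\gamma^2\eta.\tag{10}
$$

*Update.* The vector $\hat z$ has a density, so $\nabla\Phi$ is almost surely differentiable at $\hat z$. Write $J=J(\hat z)$. Integration by parts in $\zeta$ gives
$$
\mathbb E\operatorname{tr}\big(A^\top(I-J)U_1\big)=\mathbb E\langle\nabla\Phi(\hat z),A\zeta\rangle .
$$
We have $|\nabla\Phi(\hat z)|\le\sqrt{2\Phi(A\zeta)}+|\hat z-A\zeta|$ and $\|A\|_F^2\le\eta$. By lightness and (10), the right side is at most $C\gamma\eta$. Replacing $U_1$ by $A$ on the left costs at most $C\gamma\eta$, again by (10). The lemma follows because $N'\preceq(I+J/\gamma)^{-1}\preceq I-J+\gamma I$. ∎

### C.3 One Stage Halves the Error

**Lemma C.5.** *If $m(1,N)\le\theta^2$, then $\mathcal W_G(2N)\le1/2$.*

*Proof.* Let $S=\{G\le1\}$ and $S_0=(S-S)/2$. Write $\operatorname{wd}(E)=\mathbb E\sup_{v\in E}\langle\xi_1,v\rangle$ for the Gaussian width. Then $\operatorname{wd}(S_0)=\operatorname{wd}(S)\le1+\mathcal W_G(I)\le2$. Every set has diameter at most $\sqrt{2\pi}$ times its width, so $\operatorname{diam}S\le6$.

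Let $X_0$ maximize $\langle N^{1/2}\xi_1,\cdot\rangle$ over $S_0$. Apply Lemma A.1 in the space with unit ball $S_0$. For some $1\le b\le C\log(2p)$, the matrix $T=\mathbb E[X_0\xi_1^\top]/b$ then satisfies $\Pr[T\xi_1\notin4S_0]\le1/16$. Also,
$$
\|T\|_{\rm tr}\le\max_O\mathbb E\langle O\xi_1,X_0\rangle\le2.
$$
The vector $N^{1/2}X_0$ is the gradient of a convex function of $\xi_1$, so $N^{1/2}T$ is positive semidefinite. Its trace is $r=\operatorname{wd}(N^{1/2}S)/b$.

Let $X=\frac14T\xi_1\mathbf 1\{T\xi_1\in4S_0\}$. The quadratic form $\xi_1^\top N^{1/2}T\xi_1$ has mean $r$ and second moment at most $3r^2$. Hence
$$
\mathbb E\langle N^{1/2}\xi_1,X\rangle\ge\tfrac14\big(r-\sqrt3\,r/4\big)\ge r/8,\qquad\operatorname{sp}(X)\le\|T\|_{\rm tr}\le2.
$$
As $X\in S_0$, we can choose a measurable $X'(\xi_1)$ with $X'\pm X\in S$. The probe $(\theta X,\ x^*+\theta(X'-x^*))$ has $\mathbf G\le\theta$ and variance at most $C\theta^2$. It does not depend on $\xi_2$. Therefore
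$$
\theta^2\ge m(1,N)\ge\theta r/8-C\theta^2,
$$
and so $\operatorname{wd}(N^{1/2}S)\le C\theta\log(2p)$.

Now let $Y=\sqrt2N^{1/2}\xi_1$ and $g=\sup_{v\in S}\langle Y,v-x^*\rangle$. Then $\mathbb Eg\le1/\Lambda$, and $g$ is $\sqrt{2\pi}/\Lambda$-Lipschitz in $\xi_1$. Thus $\Pr[g>1]\le e^{-\Lambda^2/C}$.

By convexity, $\langle Y,v-x^*\rangle\le g\max(1,G(v))$ for all $v\in\operatorname{dom}G$. So $\sup_v[\langle Y,v-x^*\rangle-G(v)]$ is at most $g$ when $g\le1$. It is always at most $4^\Lambda|Y|$. Taking expectations,
$$
\mathcal W_G(2N)\le1/\Lambda+4^\Lambda\sqrt{2p}\,e^{-\Lambda^2/C}\le1/2.\qquad∎
$$

**Lemma C.6.** *If every pair $(\eta,N)$ is light, then stage $t$, started from $Q$, returns a $(t+1)$-good matrix with probability at least $1-\theta$.*

*Proof.* Sum Lemma C.2 over the $\Lambda$ scales, using Lemma C.4 and Jensen's inequality. The final $N$ satisfies
$$
\mathbb E\,m(1,N)\le2^{-\Lambda}p+\Lambda\big(2\theta^4+C\theta^{-3}\gamma^{1/4}\big)\le\theta^3 .
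$$
By Markov's inequality, $m(1,N)\le\theta^2$ with probability at least $1-\theta$. In that case, Lemma C.5 and (4) give $\mathcal W_F(\bar\sigma^2Q_{t+1}^{-1})\le\beta_t/2$. The other two conditions were checked in Appendix B. ∎

### C.4 Proof of Theorem 3.2

Let $\Gamma=\Gamma_F(\gamma^{-5}\bar\sigma)=\Gamma_F(\Lambda^{960}\sigma)$. Let $t_*$ be the first $t\le\Lambda$ with $\beta_t\le\Gamma$, or $t_*=\Lambda$ if there is none. Then $\beta_{t_*}\le\Gamma+2^{-\Lambda}\beta_0$.

By Lemmas C.3 and C.6, each repetition produces a $t_*$-good matrix with probability at least $1-\Lambda\theta\ge1/2$. So all repetitions fail with probability at most $2^{-\Lambda}$.

Let $h$ be the objective in step 2. Each averaged matrix $Q$ satisfies $\bar Q\succeq Q/(2\Lambda^2)$, and hence
$$
\mathcal W_h((4K\nu)^2I)=\mathcal W_F\big((4K\nu\bar\sigma)^2\bar Q^{-1}\big)\le\tfrac12\mathcal W_F(\bar\sigma^2Q^{-1}).
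$$
We apply this with a $t_*$-good $Q$ if there is one, and with $Q_0$ otherwise. The domain of $h$ has diameter at most $\Lambda\sqrt{2p}\,\bar\sigma R$, so the cold start has $\bar h(v_0)\le2^{-\Lambda}\Lambda^2\beta_0$. By Lemma A.2, the point $w_K=\bar Q^{1/2}v_K/\bar\sigma$ satisfies
$$
\mathbb E\bar F(w_K)\le\Gamma+4\Lambda^22^{-\Lambda}\beta_0.
$$

Finally, let $\tilde w=\bar Q^{1/2}y/\bar\sigma$, so that $\mathbb E\|\tilde w-w_K\|\le2^{-\Lambda}R$. The empirical loss $f$ is 1-Lipschitz. By the definition of $w_{\rm priv}$,
$$
F(w_{\rm priv})\le f(\tilde w)+\|w_{\rm priv}-\tilde w\|+\psi(w_{\rm priv})\le F(w_K)+2\|w_K-\tilde w\|.
$$
Since $\beta_0\le\gamma^{-11}pR$, the additive terms total at most $2^{-\Lambda/2}R$. ∎

## D Proof of Lower Bounds (Theorem 4.1)

### D.1 A Hard Probe

In this appendix we set $\bar\sigma=\gamma^{13}\sigma=\Lambda^{-780}\sigma$. Let $t\le\Lambda$ be the largest index for which a $t$-good matrix exists. Then $\Gamma_F(\bar\sigma)\le\beta_t$. If $t=\Lambda$, then $\beta_t\le2^{-\Lambda/2}R$ and there is nothing to prove.

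Otherwise, rescale with a $t$-good matrix. By Lemma C.6 and the maximality of $t$, some pair $(\eta,N)$ is not light. By Lemma C.3,
$$
\beta_t\le\Gamma_F(\gamma^8\sigma)\le\gamma^8\Gamma_F(\sigma).
$$
In rescaled units, an appended record adds a term $a\|\cdot-b\|$ to $G$, with any $0\le a\le\lambda_1:=\epsilon\gamma^{-13}$. By the last display, the resulting objective $G'$ belongs to $\mathcal U(D)$ whenever $\min G'\le\gamma^{-8}$.

Suppose that a private algorithm has expected excess risk at most 1, in these units, on all such $G'$. We derive a contradiction. This proves $\mathcal R_D(\epsilon,\delta)\ge\beta_t$, and hence the theorem.

Let $x$ be the optimal probe for $(\eta,N)$, and let $u_\pm(\xi_1)=\mathbb E[x_2\pm x_1\mid\xi_1]$. The matrix $A$ is half the difference of the linear parts of $u_+$ and $u_-$. By convexity of $\Phi$ and symmetry of $\xi_1$, one of the two maps, denoted $u$, has a linear part $A_u=\mathbb E[u\,\xi_1^\top]$ with
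$$
\mathbb E\Phi(A_u\xi_1)>\gamma^2\eta.\tag{11}
$$
By (6) and Lemma C.1, $u$ is $\sqrt2\,\eta$-Lipschitz, and
$$
\mathbb EG(u)\le4/\theta,\qquad\operatorname{Var}(u)\le\mathbb E\|\nabla u\|_F^2\le2\eta .
$$
Since $\Phi\le|\cdot|^2/2$, (11) implies $\eta\ge\gamma^2/p$. Set
$$
\alpha=\gamma^4,\qquad k=\big\lfloor\alpha^2/(\epsilon\sqrt\eta)\big\rfloor\le\sqrt p/\epsilon .
$$
Let $\bar u=\mathbb Eu$, and let $\mathcal B$ be the Euclidean ball with center $\bar u$ and radius $\Lambda\sqrt\eta$. Gaussian concentration gives $\Pr[u\notin\mathcal B]\le\gamma^8$ and $\mathbb E|u-\bar u|^4\le C\eta^2$.

### D.2 From Optimization to Estimation

Let $Z,W_1,\dots,W_k$ be independent standard Gaussians, and let $Z_i=\sqrt{1-\alpha^2}\,Z+\alpha W_i$. We construct a private estimator $\hat u$ of $u(Z)$ from $Z_1,\dots,Z_k$, together with an event $\mathcal E\subseteq\{u(Z)\in\mathcal B\}$, such that
$$
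\Pr[\mathcal E^c]\le7\alpha^2/\theta,\qquad\mathbb E\big[\|\hat u-u(Z)\|\mathbf 1_{\mathcal E}\big]\le13\alpha\sqrt\eta.\tag{12}
$$

**When $k\ge1$.** Let $\mu=1/(\theta\alpha\sqrt\eta)$, and let $\hat u$ be the output of the algorithm on
$$
G'(v)=G(v)+\frac\mu k\sum_{i=1}^k\|v-u(Z_i)\|.
$$
The remaining appended records have zero loss. This is a valid extension, because $\mu/k\le2\epsilon/(\theta\alpha^3)\le\lambda_1$.

The Hermite expansion gives $\mathbb E|u(Z_i)-u(Z)|^2\le2\alpha^2\,\mathbb E\|\nabla u\|_F^2\le4\alpha^2\eta$. Hence $\mathbb EG'(u(Z))\le6/\theta$. Let $\mathcal E$ be the event that $u(Z)\in\mathcal B$ and $G'(u(Z))\le\gamma^{-8}$. Markov's inequality gives the first part of (12).

On $\mathcal E$ the accuracy assumption applies, so $\mathbb E[G'(\hat u)\mathbf 1_{\mathcal E}]\le1+6/\theta$. The triangle inequality and $G\ge0$ give
$$
\mu\|\hat u-u(Z)\|\le G'(\hat u)+G'(u(Z)),
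$$
which proves the second part of (12).

**When $k=0$.** Take any $b$ with $G(b)\le1$. On the objective $G+\lambda_1\|\cdot-b\|$, the output is within distance $20/\lambda_1$ of $b$ with probability at least $0.9$. Any two such extensions are neighbors, and $0.9>0.1e^\epsilon+\delta$. So $\{G\le1\}$ has $\|\cdot\|$-diameter at most $40/\lambda_1$.

By convexity, $\|v-x^*\|\le40(1+G(v))/\lambda_1$ for all $v$. Since $k=0$ means $\sqrt\eta>\alpha^2/\epsilon$,
$$
\mathbb E\|u(Z)-x^*\|\le200/(\theta\lambda_1)\le\alpha^3/\epsilon\le\alpha\sqrt\eta .
$$
Thus (12) holds with $\hat u=x^*$ and $\mathcal E=\{u(Z)\in\mathcal B\}$.

In both cases, let $\tilde u$ be a point of $\mathcal B$ nearest to $\hat u$ for $\|\cdot\|$. On $\mathcal E$, the error $\|\tilde u-u(Z)\|$ is at most $2\|\hat u-u(Z)\|$, and also at most $2\Lambda\sqrt\eta$. Off $\mathcal E$, it is at most $\Lambda\sqrt\eta+|u(Z)-\bar u|$. By (12) and Cauchy–Schwarz,
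$$
\mathbb E\|\tilde u-u(Z)\|^2\le C\Lambda^3\alpha\eta.
$$
With $\tilde A=\mathbb E[\tilde uZ^\top]$, Lemma A.1 gives
$$
\mathbb E\|(A_u-\tilde A)Z\|^2\le\Lambda^6\alpha\eta.\tag{13}
$$

### D.3 Fingerprinting

We now show that privacy forces $\tilde A$ to be small. The Gaussian vector $Z-\alpha^{-1}\sqrt{1-\alpha^2}\sum_iW_i$ is uncorrelated with every $Z_j$. It is therefore independent of $\tilde u$, and
$$
\tilde A=\frac{\sqrt{1-\alpha^2}}\alpha\sum_{i=1}^k\mathbb E\big[(\tilde u-\bar u)W_i^\top\big].
$$
Fix $i$ and an orthogonal matrix $O$, and let $T=\langle\tilde u-\bar u,OW_i\rangle$. Let $T'$ be the same quantity when record $i$ is given zero loss. The estimator is then independent of $W_i$, so $\mathbb ET'=0$ and $\mathbb E|T'|\le\Lambda\sqrt\eta$.

Condition on $Z$ and all $W_j$. Both $|T|$ and $|T'|$ are then at most $\Lambda\sqrt\eta\,|W_i|$. Applying the definition of DP to positive and negative parts, and then removing the conditioning,
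$$
\mathbb ET\le(e^\epsilon-1)\,\mathbb E|T'|+2\delta\Lambda\sqrt{\eta p}\le3\epsilon\Lambda\sqrt\eta .
$$
Summing over $i$ and maximizing over $O$ gives
$$
\|\tilde A\|_{\rm tr}\le3k\epsilon\Lambda\sqrt\eta/\alpha\le3\Lambda\alpha.
$$

Let $P$ be the projection on the right singular vectors of $\tilde A$ with singular value above $\eta$. Its rank is at most $3\Lambda\alpha/\eta$. Decompose
$$
A_u=(A_u-\tilde A)(I-P)+\big(\tilde A(I-P)+A_uP\big).
$$
By Jensen's inequality, the first term still satisfies the bound (13). Since $\|A_u\|_{\rm op}\le\sqrt2\,\eta$, the second term has squared Frobenius norm at most $3\Lambda\alpha\eta+6\Lambda\alpha\eta$. By (3),
$$
\mathbb E\Phi(A_uZ)\le\Theta\kappa\Lambda^6\alpha\eta+5\Lambda\alpha\eta\le2\Lambda^8\gamma^3\eta<\gamma^2\eta .
$$
This contradicts (11) and completes the proof. ∎
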